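# Oracle properties of sparse SVD regression in high dimensions: The price of a small singular value gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chan showed that the rank of a regression coefficient matrix and the zeros of each of its singular vectors can be selected consistently, with asymptotically normal estimates, when the matrix is held fixed. We establish these properties for a new estimator when the dimensions and the rank diverge, the singular values approach one another, and the data are serially dependent. The supports of different layers may overlap arbitrarily. Under a lower bound on the smallest singular value, we determine up to a constant factor the signal strength needed for exact recovery. It is the sum of a dimension term that does not involve the singular value gap and a gap term that does not involve the dimensions. We also give an exactly orthogonal refit, a version computed by convex programming and eigendecomposition, and an application to large vector autoregressive (VAR) models.

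**Keywords**

Minimax lower bound; oracle property; rank selection; singular value gap; sparse singular value decomposition; vector autoregressive model

## 1. Introduction

When many responses are regressed on many predictors, one often wants to know how many latent pathways link the two sets of variables and which variables take part in each pathway. Reduced-rank regression (Anderson 1951) addresses the first question. Its row-sparse and column-sparse versions (Bunea et al. 2012; Chen and Huang 2012; She 2017; Ma et al. 2020) also discard variables that belong to no pathway. The second question is finer, since it concerns the zeros of the individual singular vectors of the $p\times q$ coefficient matrix.

Chen et al. (2012) approached this question by penalizing each layer of the singular value decomposition (SVD). Chen and Chan (2016, Theorems 3.2.1 and 3.2.2) allowed the rank to be unknown. They obtained rank consistency, layerwise selection consistency, and asymptotic normality for a local minimizer, including for stationary time series. Their coefficient matrix is fixed as the sample size $n$ grows, and they left diverging dimensions and exact orthogonality as open problems.

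Sequential methods for a related factorization were later studied by Mishra et al. (2017) and Chen et al. (2022). The work closest to ours is that of Uematsu et al. (2019), who imposed exact orthogonality in high dimensions. They assumed Gaussian errors and relative singular value gaps bounded away from zero. Their error bound is at least of order $\{s_{\rm tot}\log(pq)/n\}^{1/2}$, where $s_{\rm tot}$ counts the nonzero parameters, and such a bound certifies every sign only if every nonzero parameter exceeds it. Zheng et al. (2025a, 2025b) debiased that estimator to obtain asymptotic normality, given the rank and conditions that limit the correlation among the latent factors.

Small gaps have been studied in matrix denoising without sparsity. There, Cheng et al. (2021) and Li et al. (2022) estimated linear forms of eigenvectors when the gap exceeds the noise level by a power of the rank times a logarithmic factor in the dimension.

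Here we determine how strong the signal must be for exact layerwise recovery. Let $r\ge2$ be the rank, $\delta$ the relative gap between consecutive singular values, and $\sigma$ the noise level. Weight each singular vector by its singular value. Provided that the smallest singular value is not too small, recovery with probability $1-\alpha$ is possible, in the minimax sense, exactly when the nonzero weighted entries are at least of order

$$\frac{\sigma}{\sqrt n}\left\{\sqrt{\log\frac{p+q}{\alpha}}+\frac1\delta\sqrt{\log\frac{2r}{\alpha}}\right\}.\tag{1}$$

The constants do not depend on the sparsity, the rank, or the ratio of the extreme singular values. The upper bound allows martingale difference errors, and we prove asymptotic normality in the same setting.

Our estimator differs from that of Chen and Chan (2016). It combines the generalized Nyström formula (see Nakatsukasa 2020) with two known ways of controlling spectral bias: independent copies of the data (Koltchinskii and Xia 2016) and eigenvectors of asymmetric matrices (Chen et al. 2021; Cheng et al. 2021).

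## 2. Sparse SVD setup in high dimensions

We observe $y_t=C^\top x_t+e_t$ for $t=1,\dots,n$, where $x_t\in\mathbb R^p$ and $y_t\in\mathbb R^q$. In matrix form,

$$Y=XC+E,\qquad C=UDV^\top=\sum_{k=1}^r d_ku_kv_k^\top.\tag{2}$$

Here $U^\top U=V^\top V=I_r$, $d_1>\dots>d_r>0$, and $r\ge1$ is unknown. Let $S$ and $T$ index the nonzero rows of $U$ and $V$. For $\delta\in(0,1/2]$ and $\mu\in(0,1]$, we write $C\in\Theta(s,\delta,\mu,\tau)$ if

- $|S|\le s$ and $|T|\le s$;
- $d_{k+1}\le(1-\delta)d_k$ for $k<r$;
- every row of $U$ and $V$ has Euclidean norm at most $\mu$;
- every nonzero entry of $UD$ and $VD$ has absolute value at least $\tau$.

The third requirement is vacuous for $\mu=1$, which is the case displayed in Eq. (1). Smaller values of $\mu$ describe singular vectors that are spread over their supports. Note that $r\le s$ and $\tau\le\mu d_r$.

The *pattern* of $C$ consists of $r$ and the pairs $(\operatorname{sgn}u_k,\operatorname{sgn}v_k)$, each up to a common sign, with $\operatorname{sgn}0=0$. It specifies the predictors and responses in every pathway.

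We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\iota_i$ for a coordinate vector. For a matrix $B$, $B_i$ is its $i$th row, $B_I$ collects the rows in $I$, and $B_{IJ}$ is a submatrix. For an error probability $\alpha\in(0,1/4]$, put

$$\ell=\log\{(p+q)/\alpha\},\qquad \ell_r=\log(2r/\alpha)\le\ell.$$

## 3. Split-sample sparse SVD approach

### 3.1. The estimator

Discarding at most four observations, let $n=5m$. Divide the data into five consecutive segments $(X_j,Y_j)$ of length $m$, with errors $E_j$. The procedure uses the sparsity bound $s$ and two thresholds $\rho$ and $\lambda$. If a step is undefined, it returns the zero matrix.

1. *Rank step.* Among matrices $B$ with at most $s$ nonzero rows and $s$ nonzero columns, let $\tilde C$ minimize
$$\max_{|I|,|J|\le2s}\|\{X_1^\top(Y_1-X_1B)\}_{IJ}\|.$$
Let $\hat r$ be the number of its singular values $\tilde d_k$ that exceed $\rho$. Let $L$ and $W$ contain the corresponding left and right singular vectors. Partition $\{1,\dots,\hat r\}$ into *groups* $G$ according to the value of $\lfloor\tilde d_k/\rho\rfloor$, and define $|z|_*=\max_G\|z_G\|$.

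2. *Screening step.* Let $P_J$ be the projection onto the columns of $X_2$ indexed by $J$. Let $\hat S$ be a smallest set $J$ for which every row $z$ of the score matrix $X_2^\top(I-P_J)Y_2W/m$ has $|z|_*\le\lambda$. Let $\hat C_2$ be the least squares estimate from segment 2 with predictors $\hat S$, padded with zeros. Let $\hat T$ index the columns $z$ of $L^\top\hat C_2$ with $|z|_*>\lambda$.

3. *Nyström step.* For $j=3,4,5$, let $\hat C_j$ be the least squares estimate from segment $j$ supported on $\hat S\times\hat T$. Set
$$C^\circ=\hat C_3W(L^\top\hat C_3W)^{-1}L^\top\hat C_3.\tag{3}$$

4. *Eigenvector step.* Let $\hat d_1^2>\dots>\hat d_{\hat r}^2$ be the common nonzero eigenvalues of $C^\circ\hat C_4^\top$ and $C^{\circ\top}\hat C_4$, with $\hat d_k>0$. Let $\check u_k$ and $\check v_k$ be their respective unit right eigenvectors, signed so that $\check u_k^\top\tilde C\check v_k>0$.

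5. *Thresholding step.* In $\hat C_5\check v_k$ and $\hat C_5^\top\check u_k$, set to zero all entries of absolute value at most $\lambda$. Rescale to unit length to obtain $\hat u_k$ and $\hat v_k$.

6. *Orthogonal refit (optional).* Minimize $\|Y-XU'D'V'^\top\|_F$ over SVDs $U'D'V'^\top$ with the signs found in step 5, subject to the nonzero entries of $U'D'$ and $V'D'$ being at least $\lambda$ in absolute value.

Step 1 is in the spirit of the Dantzig selector (Candès and Tao 2007). It locates the singular subspaces but may not separate neighboring layers, which is the task of steps 3 and 4. An ordinary SVD multiplies a noisy matrix by its own transpose, and the squared noise produces a bias that grows with $s$. In step 4 the two factors come from different segments. Moreover, $C^\circ$ has rank $\hat r$, so the eigenproblem reduces exactly to one of size $\hat r$, in which the perturbation is nearly centered.

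### 3.2. Theoretical properties

Let $C\in\Theta(s,\delta,\mu,\tau)$, $\hat\Gamma_j=X_j^\top X_j/m$, and

$$\nu=\frac{\sigma}{\sqrt m},\qquad b=\min\Big(r,\frac{\rho}{\delta d_r}\Big),\qquad\tau_n=\nu\Big(\sqrt{\ell+b}+\frac\mu\delta\sqrt{\ell_r}\Big).\tag{4}$$

We work under the following conditions, and defer the proofs to the appendix.

**C1.** For some filtration $\{\mathcal F_t\}$, $x_t$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable, and $\mathrm E\{\exp(a^\top e_t)\mid\mathcal F_{t-1}\}\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^q$.

**C2.** There are nonrandom symmetric matrices $\Gamma_j$, numbers $\kappa\ge1$ and $\eta\le s^{-1/2}$, and an event $\mathcal E$ on which the following holds for all $j$ and all $|J|\le2s$. The eigenvalues of $\hat\Gamma_{j,JJ}$ and $\Gamma_{j,JJ}$ lie in $[1/\kappa,\kappa]$, and $\|\hat\Gamma_{j,JJ}-\Gamma_{j,JJ}\|\le\eta$.

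**C3.** $K\nu\sqrt{s\ell}\le\rho\le d_r/K$.

**C4.** $K\tau_n\le\lambda\le\tau/K$.

For a fixed design, take $\Gamma_j=\hat\Gamma_j$ and $\eta=0$, so that C2 is just a sparse eigenvalue condition on each segment. Condition C3 requires $d_r$ to be at least of order $\nu\sqrt{s\ell}$. Up to constants, this already follows from C4 when the last layer involves a fixed fraction of $s$ variables. For a fixed matrix $C$, C3 and C4 hold eventually whenever $\rho=\lambda\to0$ and $\sqrt n\lambda\to\infty$.

The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that depend only on $\kappa$, and $K_0$ is a sufficiently large constant of this kind. An assertion holds *with exception $\pi$* if the probability that $\mathcal E$ occurs and the assertion fails is at most $\pi$.

Our first result shows that the initial estimator essentially mixes each layer with only three groups. This is why screening costs $\sqrt b$ rather than $\sqrt r$.

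**Lemma 3.2.1.** Suppose C1–C3 hold with $K\ge K_0$. Then, with exception $\alpha/2$:

a. $\|\tilde C-C\|\lesssim\rho/K$, $\hat r=r$, and each group has at most $1+2b$ elements.

b. There is an $r\times r$ matrix $\Phi$, determined by $C$ and segment 1, such that $\|\Phi\|\le2$, the support of each row of $\Phi$ meets at most three groups, and $z^\top O\Phi^\top z\ge\|z\|^2/2$ for all $z$ and both $O=U^\top L$ and $O=V^\top W$.

The next two theorems give the recovery guarantee and its converse.

**Theorem 3.2.1.** Suppose C1–C4 hold with $K\ge K_0$. Then, with exception $\alpha$:

a. $\hat r=r$ and $\max_k|\hat d_k-d_k|\lesssim\nu\sqrt{\ell_r}$.

b. $(\operatorname{sgn}\hat u_k,\operatorname{sgn}\hat v_k)=\pm(\operatorname{sgn}u_k,\operatorname{sgn}v_k)$ for $k=1,\dots,r$.

c. Step 6 has a solution, and its solutions are those of the oracle who performs step 6 with the true pattern. They are exactly orthogonal and have the pattern of $C$.

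**Theorem 3.2.2.** Let $X$ be fixed, with $\|Xa\|^2\le\kappa n\|a\|^2$ for all $2s$-sparse $a$. Let $E$ have independent $N(0,\sigma^2)$ entries. Let $r\ge2$, $\min(p,q,s)\ge4r/\mu^2$, and let $d>0$ be arbitrary. Suppose some procedure finds the supports of all the singular vectors with probability at least $1-\alpha$, for every rank-$r$ matrix in $\Theta(s,\delta,\mu,\tau)$ with $d_r\ge d$. Then

$$\tau\gtrsim\tau_*:=\frac{\sigma}{\sqrt n}\Big(\sqrt\ell+\frac\mu\delta\sqrt{\ell_r}\Big).$$

The size condition is mild, since the class contains no rank-$r$ matrix unless $\min(p,q,s)\ge r/\mu^2$.

To compare the two theorems, take $\rho=K_0\nu\sqrt{s\ell}$ and $d\ge K_0\rho$. Then $b\le1/\delta$, and $\tau_n\asymp\tau_*$ in each of the following cases:

- $\mu^2\ge\delta$, which includes the unrestricted case $\mu=1$ for every rank and gap;
- $r\lesssim\ell$;
- $d\ge\rho/(\delta\ell)$.

In these cases $\tau_*$ is the minimax signal strength, which proves Eq. (1). A shrinking gap therefore leaves the order of the threshold unchanged until $\delta$ reaches $\mu\sqrt{\ell_r/\ell}$, after which the threshold grows as $1/\delta$. When $\tau\asymp\mu d_r$, the gap term asks only that $\delta d_r\gtrsim\sigma\sqrt{\ell_r/n}$, whatever the values of $p$, $q$, and $s$.

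For the limit distribution, all quantities except $\kappa$ may depend on $n$. We add one condition.

**C5.** $\mathrm E(e_te_t^\top\mid\mathcal F_{t-1})=\Sigma$ is nonrandom, with eigenvalues at least $\sigma^2/\kappa$. For all nonrandom unit vectors $a_n$ supported on $S$, $\max_t|x_t^\top a_n|=o_p(\sqrt n)$. Also, $\eta\sqrt s\to0$ and $\nu\log(2r)/(\delta d_r)\to0$.

For bounded $r$, the last requirement follows from C4 with $K\to\infty$. Let $\Omega_j$ be $(\Gamma_{j,SS})^{-1}$ padded with zeros to size $p\times p$, and let $\mathcal V_j(a,a')=(a^\top\Omega_ja)(a'^\top\Sigma a')/m$.

**Theorem 3.2.3.** Suppose C1–C5 hold with $\alpha=1/4$, $K\to\infty$, and $P(\mathcal E)\to1$. Let $k\le r$, and choose the common sign of $(\hat u_k,\hat v_k)$ so that $u_k^\top\hat u_k\ge0$.

a. Let $a$ be a nonrandom unit vector that is orthogonal to $u_k$ and supported within the support of $u_k$. Put
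$$a_1=\sum_{l\ne k}\frac{d_kd_l\,a^\top u_l}{d_k^2-d_l^2}v_l,\qquad a_2=\sum_{l\ne k}\frac{d_l^2\,a^\top u_l}{d_k^2-d_l^2}u_l,$$
and $\varsigma^2=\mathcal V_3(u_k,a_1)+\mathcal V_4(a_2,v_k)+\mathcal V_5(a,v_k)$. Then
$$d_k\,a^\top(\hat u_k-u_k)/\varsigma\to_dN(0,1).$$
The same holds for $\hat v_k$, with $u$ and $v$ interchanged and the arguments of each $\mathcal V_j$ reversed.

b. $2(\hat d_k-d_k)/\{\mathcal V_3(u_k,v_k)+\mathcal V_4(u_k,v_k)\}^{1/2}\to_dN(0,1)$.

The direction excluded in part (a) is determined by the others, since $u_k^\top(\hat u_k-u_k)=-\|\hat u_k-u_k\|^2/2$. The latent factors $Xu_k$ need not be nearly orthogonal. For fixed designs, no condition of the form $s=o(\sqrt n)$ is needed.

### 3.3. Computation

Steps 3–5 use only linear algebra, whereas steps 1 and 2 search over subsets. Both searches can be replaced by convex programs. For the second we use the multistage relaxation idea of Zhang (2013).

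1′. Let $\tilde C$ minimize $\|Y_1-X_1B\|_F^2/(2m)+\lambda_0\sum_{i,j}|B_{ij}|$, where $\lambda_0=8\nu\sqrt{\kappa\ell}$. Continue as in step 1.

2′. Start with $J=\emptyset$. Minimize
$$\frac1{2m}\|Y_2W-X_2B\|_F^2+\frac{\lambda}{8\kappa}\sum_{i\notin J}\|B_i\|,$$
and replace $J$ by $\{i:\|B_i\|>\lambda\}$. After $1+\lceil\log s\rceil$ rounds, set $\hat S=J$ and obtain $\hat T$ as in step 2.

These steps require a restricted eigenvalue condition of the kind used by Bickel et al. (2009).

**C6.** On $\mathcal E$, for $j=1,2$, $\|X_jB\|_F^2\ge m\|B\|_F^2/\kappa$ for every matrix $B$ such that $\sum_{i\notin J}\|B_i\|\le3\sum_{i\in J}\|B_i\|$ for some $|J|\le2s$.

**Theorem 3.3.1.** Theorems 3.2.1 and 3.2.3 remain true with steps 1′ and 2′, provided that C6 is added, $\sqrt{s\ell}$ is replaced by $s\sqrt\ell$ in C3, and $b$ is replaced by $r$ in Eq. (4).

Thus, for $r\lesssim\ell$, the minimax order of $\tau$ is attained with $O(\log 2s)$ convex programs. The cost is a stronger condition on $d_r$. Some such cost is to be expected from the computational barrier in submatrix localization (Cai et al. 2017). We make no computational claim for the optional step 6.

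## 4. Large reduced-rank VAR models

Consider a stable Gaussian VAR model $y_t=A_1y_{t-1}+\dots+A_hy_{t-h}+e_t$ in its stationary state, where $h$ is an upper bound on the order and $h$ presample values are observed. The innovations are independent $N(0,\Sigma)$ vectors. This is model (2) with $x_t=(y_{t-1}^\top,\dots,y_{t-h}^\top)^\top$, $C=(A_1,\dots,A_h)^\top$, and $p=hq$.

**Proposition 4.1.** Suppose $\Gamma=\operatorname{Cov}(x_t)$ has eigenvalues at least $2/\kappa$, and the spectral density $f_x$ of $\{x_t\}$ satisfies $2\pi\sup_\theta\|f_x(\theta)\|\le\kappa/2$. If $n\ge K_0s^2\ell$, then C1, C2, and C6 hold with $\sigma^2=\|\Sigma\|$, $\Gamma_j=\Gamma$, $\eta\lesssim\sqrt{s\ell/n}$, and $P(\mathcal E)\ge1-\alpha$. If $s^2\ell=o(n)$, the requirements on $x_t$ and $\eta$ in C5 also hold.

Under the corresponding forms of C3 and C4, either version of the procedure therefore finds the rank and the pattern with probability at least $1-2\alpha$. The pattern identifies the lagged variables in each pathway, and hence the active lags and the VAR order. The number of series may greatly exceed their length.

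## 5. Discussion

Rank selection, layerwise variable selection, and asymptotic normality all extend to diverging dimensions and shrinking gaps, and exact recovery holds at the minimax signal strength in the cases listed in section 3.2.

Several limitations remain. We assume sub-Gaussian errors, whereas Chen and Chan (2016) assume only finite variances. The thresholds must lie in ranges that depend on unknown quantities. We do not claim that the condition on $d_r$ is necessary when the last layer is much sparser than the others, and our lower bound concerns fixed designs rather than autoregressions. Finally, Theorem 3.2.3 describes the split-sample estimator, which is not claimed to be efficient. The refit uses all the data and agrees with its oracle version, but we have not derived its high-dimensional limit distribution.

## Appendix: Proofs

Put $\varepsilon=1/K$ and $\xi_j=X_j^\top E_j/m$. Let $Z_j$ be the $p\times q$ matrix that equals $(\hat\Gamma_{j,SS})^{-1}\xi_{j,ST}$ on $S\times T$ and is zero elsewhere.

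A matrix is *predetermined* for segment $j$ if it is $\mathcal F_{(j-1)m}$-measurable. When applying a probability bound to such a matrix, we set it to zero wherever the required norm bounds fail. Each stage of a proof is carried out on the events established at earlier stages.

Let $B$ be predetermined with at most $2s$ nonzero rows. By C1 and successive conditioning, $\exp\{\langle\xi_j,B\rangle-\sigma^2\|X_jB\|_F^2/(2m^2)\}$ has mean at most one. Hence C2 gives

$$\mathrm E\big[1_{\mathcal E}\exp\{\langle\xi_j,B\rangle-\kappa\nu^2\|B\|_F^2/2\}\big]\le1.\tag{5}$$

**Lemma A.1.** Let $\beta\ge1$. Let $A$ and $B$ be predetermined for segment $j$, with $\|A\|,\|B\|\le1$ and $\|A\|_F^2,\|B\|_F^2\le\beta$.

a. If $A$ has at most $2s$ nonzero rows, then $\|A^\top\xi_jB\|\lesssim\nu\sqrt\beta$ with exception $e^{-\beta}$.

b. $\|A^\top Z_jB\|\lesssim\nu\sqrt\beta$ with exception $2e^{-\beta}$.

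*Proof.* We use the variational argument of Catoni and Giulini (2017). Let $g,g'$ be independent $N(0,I/\beta)$ vectors, and put

$$F(g,g')=\theta g^\top A^\top\xi_jBg'-\kappa\nu^2\theta^2\|Ag\|^2\|Bg'\|^2/2.$$

By Eq. (5), Fubini's theorem, and Markov's inequality, $\log\mathrm E_{g,g'}e^F\le\beta$ with exception $e^{-\beta}$. Shifting $g,g'$ by unit vectors $a,a'$ gives a law at Kullback–Leibler divergence $\beta$ from the original. By Jensen's inequality, $\mathrm E_{g,g'}F(g+a,g'+a')\le2\beta$ for all such $a,a'$.

Since $\mathrm E_g\|A(g+a)\|^2\le2$, and likewise for $B$, we get $\theta\|A^\top\xi_jB\|\le2\kappa\nu^2\theta^2+2\beta$. Taking $\theta=\sqrt{\beta/\kappa}/\nu$ proves (a).

Let $I_T$ be the coordinate projection onto $T$. By C2 and (a), with exception $e^{-\beta}$,

$$\|Z_j-\Omega_j\xi_jI_T\|\le\kappa^2\eta\|\xi_{j,ST}\|\lesssim\eta\nu\sqrt{s+\beta}\lesssim\nu\sqrt\beta.\tag{6}$$

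Applying (a) to $\Omega_jA/\kappa$ and $I_TB$ proves (b). ∎

In each union bound below, we take $\beta$ to be a large constant multiple of the stated order. Each of these boundedly many union bounds then has an exception that is as small a fraction of $\alpha$ as needed. In particular, $\beta\asymp s\ell$ gives

$$\max_j\max_{|I|,|J|\le2s}\|\xi_{j,IJ}\|\lesssim\nu\sqrt{s\ell}.\tag{7}$$

**Proof of Lemma 3.2.1.** The matrix $\Delta=\tilde C-C$ is supported on some $I\times J$ with $|I|,|J|\le2s$. Since $C$ is feasible in step 1, Eq. (7) gives $\|\hat\Gamma_{1,II}\Delta_{IJ}\|\lesssim\nu\sqrt{s\ell}$. Thus $\|\Delta\|\lesssim\varepsilon\rho$, and Weyl's inequality yields $\hat r=r$. The $d_k$ in one group lie in an interval of length $2\rho$ and are at least $\delta d_r$ apart. This proves (a).

Let $O_u=U^\top L$, $O_v=V^\top W$, and $\tilde D=\operatorname{diag}(\tilde d_1,\dots,\tilde d_r)$. From $(I-UU^\top)L\tilde D=(I-UU^\top)\Delta W$ we get $\|(I-UU^\top)L\|\lesssim\varepsilon$, and similarly for $W$. So $O_u$ and $O_v$ have singular values $1-O(\varepsilon)$. The matrices $\bar L=LO_u^{-1}$ and $\bar W=WO_v^{-1}$ satisfy

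$$U^\top\bar L=V^\top\bar W=I_r,\qquad\|\bar L-U\|+\|\bar W-V\|\lesssim\varepsilon.\tag{8}$$

Next, $O_u\tilde D-DO_v=U^\top\Delta W$ and $O_v\tilde D-DO_u=V^\top\Delta^\top L$. For $O_\pm=(O_u\pm O_v)/2$, it follows that $\|O_\pm\tilde D\mp DO_\pm\|\le\|\Delta\|$. The identity

$$O_-=\int_0^\infty e^{-tD}(O_-\tilde D+DO_-)e^{-t\tilde D}\,dt$$

gives $\|O_-\|\le\|\Delta\|/d_r\lesssim\varepsilon$.

For $O_+$ we use a Fourier representation, as in Bhatia et al. (1983). Fix a smooth real function $\chi(x)=\int e^{itx}\psi(t)\,dt$ supported in $[-1,1]$ with $\chi(0)=1$. Define $\Phi_{kl}=(O_+)_{kl}\,\chi\{(\tilde d_l-d_k)/\rho\}$. Each row meets at most three groups, and

$$\Phi=\int e^{-itD/\rho}O_+e^{it\tilde D/\rho}\psi(t)\,dt.$$

The derivative in $t$ of the matrix in this integral has norm at most $\|\Delta\|/\rho$. Therefore $\|\Phi-O_+\|\le\rho^{-1}\|\Delta\|\int|t\psi(t)|\,dt\lesssim\varepsilon$. So $\Phi$ is within $O(\varepsilon)$ of both $O_u$ and $O_v$, which proves (b). ∎

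**Proof of Theorem 3.2.1.** We follow steps 2–5 in turn.

*Screening.* Let the row vector $a$ be a row of $UD$ or $VD$. It has at most $\|a\|^2/\tau^2$ nonzero entries, so $a\Phi$ meets at most $3\|a\|^2/\tau^2$ groups. By the Cauchy–Schwarz inequality,

$$|\langle a\Phi,z\rangle|\le4\|a\|^2|z|_*/\tau\quad\text{for all }z.\tag{9}$$

We drop the segment index 2. For disjoint $I,J$ of size at most $s$, let $\hat\Pi=\hat\Gamma_{IJ}\hat\Gamma_{JJ}^{-1}$ and $\Pi=\Gamma_{IJ}\Gamma_{JJ}^{-1}$. By C2, $\|\Pi\|\lesssim1$ and $\|\hat\Pi-\Pi\|\lesssim\eta$. The noise in rows $I$ of the score matrix for $J$ is

$$(\xi_I-\hat\Pi\xi_J)W=(\xi_I-\Pi\xi_J)W+\mathcal R,\qquad\|\mathcal R\|\lesssim\eta\nu\sqrt{s\ell}\le\nu\sqrt\ell.\tag{10}$$

Here we used Eq. (7) and the fact that $W$ has at most $s$ nonzero rows.

For $J=S$, the score matrix contains only noise and vanishes on the rows in $S$. Apply Eq. (10) and Lemma A.1(a), with $\beta\asymp\ell+b$, to each remaining row and each group. Every row has $|\cdot|_*$ norm $O(\nu\sqrt{\ell+b})<\lambda$. Thus $S$ passes the test in step 2.

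Suppose that some $J\ne S$ with $|J|\le|S|$ also passes. Then $I=S\setminus J$ is nonempty. Put $B=(UD)_I$. The signal in rows $I$ of the score matrix is $HBO_v$, where the Schur complement $H=\hat\Gamma_{II}-\hat\Pi\hat\Gamma_{JI}$ has eigenvalues at least $1/\kappa$. Lemma 3.2.1(b) gives

$$\langle B\Phi,HBO_v\rangle=\operatorname{tr}(H^{1/2}BO_v\Phi^\top B^\top H^{1/2})\ge\|B\|_F^2/(2\kappa).$$

There are at most $(p+q)^{2i}$ candidate sets $J$ with $|I|=i$. We use the Chernoff bound from Eq. (5), a union bound over $i$ and $J$, and $\|\mathcal R\|_F\le\sqrt{|I|}\|\mathcal R\|$. Simultaneously for all candidates, the inner product of $B\Phi$ with the noise (10) is $O(\nu\|B\|_F\sqrt{|I|\ell})$.

Now $\sqrt{|I|}\le\|B\|_F/\tau$, and $J$ passes the test. Summing Eq. (9) over the rows of $B$ therefore gives

$$\|B\|_F^2\lesssim(\lambda+\nu\sqrt\ell)\|B\|_F^2/\tau\lesssim\varepsilon\|B\|_F^2.$$

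This is impossible for large $K_0$, so $\hat S=S$.

The transpose of column $i$ of $L^\top\hat C_2$ is $aO_u$ plus noise, where $a=(VD)_i$. In the noise term, replacing $\hat\Gamma_{SS}^{-1}$ by $\Gamma_{SS}^{-1}$ costs $O(\nu\sqrt\ell)$ by Eq. (7). Lemma A.1(a) then bounds its $|\cdot|_*$ norm by $O(\nu\sqrt{\ell+b})<\lambda$, uniformly in $i$. If $a\ne0$, Lemma 3.2.1(b) and Eq. (9) give $|aO_u|_*\ge\tau/8>2\lambda$. Hence $\hat T=T$, and $\hat C_j=C+Z_j$ for $j=3,4,5$.

*Reduction to dimension $r$.* Let $\gamma=1/(\delta d_r)$. The gap condition, C4, and $\tau\le\mu d_r$ imply

$$|d_k-d_l|\ge\delta|k-l|\min(d_k,d_l),\qquad\sum_ld_l^{-1}\le\gamma,\qquad\nu\gamma\sqrt{\ell_r}\le\varepsilon.\tag{11}$$

By Eq. (7), $\|Z_3\|\lesssim\varepsilon d_r$. Equation (3) is unchanged when $L,W$ are replaced by $\bar L,\bar W$. The matrices $M=\bar L^\top\hat C_3\bar W$, $U^\top\hat C_3\bar W$, and $V^\top\hat C_3^\top\bar L$ are each within $O(\varepsilon d_r)$ of $D$, and so are invertible. Define

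$$\bar U=\hat C_3\bar W(U^\top\hat C_3\bar W)^{-1},\qquad\bar V=\hat C_3^\top\bar L(V^\top\hat C_3^\top\bar L)^{-1}.$$

Since $\bar U-U=(I-UU^\top)Z_3\bar W(U^\top\hat C_3\bar W)^{-1}$, and similarly for $\bar V$, Eq. (8) also holds with $\bar U,\bar V$ in place of $\bar L,\bar W$.

Put $L'=\bar L-U$ and $W'=\bar W-V$. Then

$$C^\circ=\bar U(M-L'^\top Z_3\bar W)M^{-1}(M-\bar L^\top Z_3W')\bar V^\top.$$

Expanding the product, and using $\bar U^\top C\bar V=D$, we obtain the exact identities

$$C^\circ=\bar U(D+N_3)\bar V^\top,\qquad\bar U^\top\hat C_4\bar V=D+N_4,\tag{12}$$

where

$$N_3=U^\top Z_3V-L'^\top Z_3W'+L'^\top Z_3\bar WM^{-1}\bar L^\top Z_3W',\qquad N_4=\bar U^\top Z_4\bar V.$$

Let $A,B$ be nonrandom with $r$ rows and satisfy the norm bounds of Lemma A.1, where $1\le\beta\lesssim\ell$. We claim that for $j=3,4$, with exception $O(e^{-\beta})$,

$$\|A^\top(N_j-U^\top Z_jV)B\|\lesssim\varepsilon\nu\sqrt\beta,\qquad\|A^\top N_jB\|\lesssim\nu\sqrt\beta.\tag{13}$$

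The matrices $\bar L,\bar W$ are predetermined for segment 3, and $\bar U,\bar V$ for segment 4. So Lemma A.1(b) handles every term except the last term of $N_3$.

For that term, let $F=(d_rD^{-1})^{1/2}$. Then $\|F\|=1$, $\|F\|_F^2\le1/\delta$, and $\|FMF-d_rI\|\lesssim\varepsilon d_r$. Write $M^{-1}=F(FMF)^{-1}F$ and apply Lemma A.1(b) twice, with parameter $\beta+1/\delta$. The contribution of this term is at most

$$\frac2{d_r}\|A^\top L'^\top Z_3\bar WF\|\,\|F\bar L^\top Z_3W'B\|\lesssim\varepsilon^2\nu^2\Big(\frac\beta{d_r}+\gamma\Big)\lesssim\varepsilon\nu\sqrt\beta,$$

by C3 and Eq. (11). This proves Eq. (13).

*Eigenvectors.* Set

$$\mathcal D=\begin{pmatrix}0&D\\D&0\end{pmatrix},\qquad\mathcal N=\begin{pmatrix}0&N_4\\N_3^\top&0\end{pmatrix},\qquad f_{\pm l}=\frac1{\sqrt2}\begin{pmatrix}\iota_l\\\pm\iota_l\end{pmatrix},$$

so that $\mathcal Df_{\pm l}=\pm d_lf_{\pm l}$. For each $k$, let $R$ be the Moore–Penrose inverse of $d_kI-\mathcal D$, and let $Q=|R|^{1/2}$. These matrices are nonrandom. By Eq. (11), $\|Q\|^2\le\gamma$ and $\|Q\|_F^2\lesssim\gamma\log(2r)$.

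Apply Eq. (13) blockwise with $\beta\asymp\ell_r$. For some $\omega\asymp\nu\sqrt{\ell_r}$, simultaneously for all $1\le k,l\le r$,

$$|f_l^\top\mathcal Nf_k|\le\omega,\qquad\|Q\mathcal Nf_l\|,\ \|Q\mathcal N^\top f_l\|\le\omega\sqrt\gamma,\qquad\|Q\mathcal NQ\|\le\omega\gamma\lesssim\varepsilon.\tag{14}$$

For real $|\vartheta|\le2\omega$, we have $\|Q(\mathcal N-\vartheta I)Q\|\le3\omega\gamma\le1/2$. Hence the linear system

$$z=\operatorname{sgn}(R)Q\zeta,\qquad\zeta=\mathcal Nf_k+(\mathcal N-\vartheta I)Qz$$

has a unique solution. It is continuous in $\vartheta$ and satisfies $\|z\|\le2\omega\sqrt\gamma$.

The map $\vartheta\mapsto f_k^\top\mathcal N(f_k+Qz)$ is bounded in absolute value by $\omega+2\omega^2\gamma\le2\omega$, so it has a fixed point. At that point $f_k^\top\zeta=\vartheta$ and $Qz=R\zeta$. It follows that $(d_kI-\mathcal D)Qz=\zeta-\vartheta f_k$, that is,

$$(\mathcal D+\mathcal N)(f_k+Qz)=(d_k+\vartheta)(f_k+Qz).$$

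Let $w$ be $\sqrt2$ times the lower half of $f_k+Qz$, and let $\bar v=\bar Vw$. Then $\|w-\iota_k\|\lesssim\varepsilon$ and $\|\bar v-v_k\|\lesssim\varepsilon$. Squaring $\mathcal D+\mathcal N$ and using Eq. (12) gives

$$C^{\circ\top}\hat C_4\bar v=\bar V(D+N_3)^\top(D+N_4)w=(d_k+\vartheta)^2\bar v.$$

As $2\omega<\delta d_r/4$, this construction yields $r$ distinct positive eigenvalues in the order of the $d_k$. Since $C^\circ$ has rank at most $r$, there are no other nonzero eigenvalues, and each eigenspace is one-dimensional. Thus $\hat d_k=d_k+\vartheta$ and $\check v_k=\pm\bar v/\|\bar v\|$, which proves (a).

Replacing each $N_j$ by its transpose gives, in the same way, $\check u_k=\pm\bar u/\|\bar u\|$ with $\bar u=\bar Uw'$. To compare the two signs, note from Eq. (11) that

$$\frac{d_l}{|d_k-d_l|}\le1+\frac1{\delta|k-l|}\qquad(l\ne k).\tag{15}$$

Hence $\||\mathcal D|^{1/2}Q\|^2\le2/\delta$, and $\|D^{1/2}(w-\iota_k)\|^2\lesssim\omega^2\gamma/\delta\lesssim\varepsilon^2d_r$. The same holds for $w'$. Consequently,

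$$\bar u^\top\tilde C\bar v=w'^\top Dw+O(\varepsilon d_r)=d_k\{1+O(\varepsilon)\}>0.$$

The two signs therefore agree, and we may take both to be positive.

*Entrywise error.* For $a\in\mathbb R^p$, the identities $C\bar v=UDw$ and $Qz=R\zeta$ give $a^\top(C\bar v-d_ku_k)=g_a^\top\zeta$, where

$$g_a=\sum_{l\ne k}\frac{d_l\,a^\top u_l}{d_k-d_l}f_l-\sum_{l=1}^r\frac{d_l\,a^\top u_l}{d_k+d_l}f_{-l}.\tag{16}$$

For any vector $g$, the definition of $\zeta$ yields

$$|g^\top(\zeta-\mathcal Nf_k)|\le2\omega\sqrt\gamma\,\|Q\mathcal N^\top g\|+4\omega^2\gamma\|g\|.\tag{17}$$

In particular, $|f_l^\top\zeta|\lesssim\omega$ for $l=1,\dots,r$, by Eq. (14).

Take $a=\iota_i$. By Eq. (15), we can write $g_a=g_0+\sum_{l\ne k}c_lf_l$, where $g_0$ is nonrandom, $\|g_0\|\le\sqrt2$, and

$$\sum_{l\ne k}|c_l|\le\sum_{l\ne k}\frac{|U_{il}|}{\delta|k-l|}\le\frac{2\mu}\delta.$$

Equations (13) and (17), with $\beta\asymp\ell$, give $|g_0^\top\zeta|\lesssim\nu\sqrt\ell$ for all $i$ and $k$. The rest of $g_a^\top\zeta$ is $O(\mu\omega/\delta)$. This last bound needs no union over $i$, which is why the gap term involves $\ell_r$ rather than $\ell$.

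Finally, $\bar v$ is predetermined for segment 5, so Lemma A.1(b) gives $\|Z_5\bar v\|_\infty\lesssim\nu\sqrt\ell$ for all $k$. Together with the transposed argument, we obtain

$$\|\hat C_5\bar v-d_ku_k\|_\infty+\|\hat C_5^\top\bar u-d_kv_k\|_\infty\lesssim\tau_n.\tag{18}$$

The norms of $\bar u$ and $\bar v$ are $1+O(\varepsilon)$, so C4 implies (b).

Given (a) and (b), step 6 is the oracle's problem. Its feasible set is closed and contains the true SVD, up to the signs of the layers. By C2, its objective tends to infinity as $\|D'\|\to\infty$. A minimizer therefore exists, which proves (c). ∎

**Proof of Theorem 3.2.2.** Let $C_0,\dots,C_N$ be members of the class with distinct collections of supports, and with $\|X(C_i-C_0)\|_F^2\le\sigma^2\Lambda$. For some $i\ge1$, the procedure returns the supports of $C_i$ with probability at most $\alpha/N$ under $C_0$. Under $C_i$ this probability is at least $1-\alpha$. The likelihood ratio has second moment at most $e^\Lambda$, so the Cauchy–Schwarz inequality gives $(1-\alpha)^2\le e^\Lambda\alpha/N$. Hence

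$$\Lambda\ge\log\{N/(2\alpha)\}.\tag{19}$$

Let $s_0=\lceil\mu^{-2}\rceil\le2\mu^{-2}$, so that $2rs_0\le\min(p,q,s)$. In $C_0$, let the $u_k$ have disjoint supports of size $s_0$, with nonzero entries $s_0^{-1/2}$, and likewise the $v_k$. Let $d_k=(1-\delta)^{k-r}d_r$. Both families below lie in the class once $d_r\ge d$ is large enough, because their angles $\varphi$ then tend to zero while their new weighted entries remain at least $\tau$ in absolute value.

The first family is the usual one for variable selection (Wainwright 2009). Suppose $p\ge q$; otherwise perturb $v_r$ instead. For each unused row $i$, replace $u_r$ by $u_r\cos\varphi+\iota_i\sin\varphi$, where $d_r\sin\varphi=\tau$. Then $\|C_i-C_0\|_F\le2\tau$ and $N\ge(p+q)/4$. Since $(p+q)/\alpha\ge64$, Eq. (19) gives

$$4\kappa n\tau^2/\sigma^2\ge\log\{(p+q)/(8\alpha)\}\ge\ell/2.$$

The second family rotates neighboring layers, a standard device in lower bounds for eigenvector estimation (see Cheng et al. 2021). For each odd $k<r$, rotate both $(u_k,u_{k+1})$ and $(v_k,v_{k+1})$ through the angle $\varphi$ with $d_{k+1}\sin\varphi=\tau\sqrt{s_0}$. This preserves the row norms and changes the supports of these two layers. The Frobenius distance from $C_0$ is

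$$\sqrt2(d_k-d_{k+1})\sin\varphi\le2\delta\tau\sqrt{2s_0}.$$

Here $N=\lfloor r/2\rfloor$. The number $x=N/(2\alpha)$ satisfies $x\ge2$ and $2r/\alpha\le12x\le x^5$. Thus Eq. (19) gives $16\kappa n\delta^2\tau^2/(\mu^2\sigma^2)\ge\ell_r/5$. The two bounds together prove the theorem. ∎

**Proof of Theorem 3.2.3.** For any fixed $\alpha\in(0,1/4]$, C3 and C4 continue to hold after dividing $K$ by a constant. We may thus use the proof of Theorem 3.2.1 with $\varepsilon\to0$ and an arbitrarily small fixed exception. By C5, $\omega^2\gamma=o(\nu)$.

Since $a^\top u_k=0$, direct calculation from Eq. (16) gives

$$g_a^\top\mathcal Nf_k=\iota_k^\top N_3V^\top a_1+a_2^\top UN_4\iota_k,\qquad\|g_a\|^2=2(\|a_1\|^2+\|a_2\|^2).$$

Condition C1 implies $\|\Sigma\|\le\sigma^2$, so $\varsigma\asymp\nu(1+\|g_a\|)$.

Equations (13) and (17), with $\beta\asymp\ell_r$, give $g_a^\top(\zeta-\mathcal Nf_k)=o_p(\varsigma)$. Lemma A.1(b) gives $a^\top Z_5(\bar v-v_k)=o_p(\nu)$. Now use Eqs. (13) and (6) with fixed $\beta$, recalling that $\eta\sqrt s\to0$. We obtain

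$$a^\top\hat C_5\bar v=u_k^\top\Omega_3\xi_3a_1+a_2^\top\Omega_4\xi_4v_k+a^\top\Omega_5\xi_5v_k+o_p(\varsigma).$$

The leading term is a sum of martingale differences. Within segment $j$ they have the form $(x_t^\top\pi_j)(e_t^\top\pi_j')/m$, for nonrandom $\pi_j,\pi_j'$ with $\pi_j$ supported on $S$. Their conditional variances sum to $\varsigma^2\{1+o_p(1)\}$, because $\eta\to0$. By C1, C2, and C5, their conditional fourth moments sum on $\mathcal E$ to at most a constant times

$$\varsigma^4\max_{j:\pi_j\ne0}\max_t\frac{(x_t^\top\pi_j)^2}{m\|\pi_j\|^2}=o_p(\varsigma^4).$$

Square integrability can be ensured by deleting terms with $|x_t^\top\pi_j|>\sqrt m\|\pi_j\|$, which changes nothing with probability tending to one. The conditional variance and Lindeberg conditions of the martingale central limit theorem (Pollard 1984, Theorem VIII.1) are therefore met, and $a^\top\hat C_5\bar v/\varsigma\to_dN(0,1)$.

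By Eq. (18), the entries of $\hat C_5\bar v$ on the support of $u_k$ equal those of $d_ku_k$ times $1+O(\varepsilon)$, uniformly. Hence $d_ka^\top\hat u_k=\{1+o_p(1)\}a^\top\hat C_5\bar v$. This proves (a) for $\hat u_k$, and the transposed argument covers $\hat v_k$.

For (b), the fixed point equation and Eqs. (6), (13), and (14) give

$$\hat d_k-d_k=f_k^\top\mathcal Nf_k+O(\omega^2\gamma)=\tfrac12u_k^\top(\Omega_3\xi_3+\Omega_4\xi_4)v_k+o_p(\nu).$$

The same central limit theorem applies. ∎

**Proof of Theorem 3.3.1.** By Eq. (5), all entries of $\xi_1$ are at most $\lambda_0/2$ in absolute value, with exception $2pq\,e^{-8\ell}\le\alpha/10$. The columns of $\tilde C$ outside $T$ then vanish. The error $\Delta$ in any other column satisfies the lasso inequality

$$\|X_1\Delta\|^2/m+\lambda_0\|\Delta_{S^c}\|_1\le3\lambda_0\|\Delta_S\|_1.$$

By C6, $\|\Delta\|\le3\kappa\lambda_0\sqrt s$. Thus $\|\tilde C-C\|\lesssim\nu s\sqrt\ell\le\varepsilon\rho$, and $W$ has at most $s$ nonzero rows. The preceding proofs use only these two properties of the estimate from segment 1. It remains to show that step 2′ returns $S$.

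Let $B^*$ be the least squares coefficient of $Y_2W$ on the predictors in $S$, and put $\lambda_1=\lambda/(8\kappa)$. Use Eq. (7), Eq. (10), and Lemma A.1(a) with $\beta\asymp\ell+r$. Every row of the score matrix for $S$, and every row of $B^*-UDO_v$, has Euclidean norm $O(\nu\sqrt{\ell+r})\le\lambda_1/2$. In particular, $\|B_i^*\|>2\lambda$ for $i\in S$.

Suppose the current set satisfies $|J\triangle S|\le s$, as it does initially. Let $B^*+\Delta$ be the next minimizer. Comparing its objective with that of $B^*$ gives

$$\frac{\|X_2\Delta\|_F^2}{2m}+\frac{\lambda_1}2\sum_{i\notin S\cup J}\|\Delta_i\|\le\lambda_1\sum_{i\in J\triangle S}\|\Delta_i\|.$$

Condition C6, applied to $S\cup J$, yields $\|\Delta\|_F\le\lambda\sqrt{|J\triangle S|}/4$. Every index misclassified by the update has $\|\Delta_i\|\ge\lambda$. So $|J\triangle S|$ shrinks by a factor of at least 16 in each round, and it is zero at termination. ∎

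**Proof of Proposition 4.1.** Condition C1 is immediate. For a centered stationary Gaussian process with the stated spectral bound, Basu and Michailidis (2015, Proposition 2.4) show that, for every unit vector $a$ and an absolute constant $c$,

$$P\{|a^\top(\hat\Gamma_j-\Gamma)a|>\kappa t/2\}\le2\exp\{-cm\min(t,t^2)\}.$$

Take a $1/4$-net of the unit sphere on each support of size $\min(2s,p)$, and on each support of size at most two. A union bound gives, with probability at least $1-\alpha$,

$$\max_{j,\,|J|\le2s}\|(\hat\Gamma_j-\Gamma)_{JJ}\|\lesssim\sqrt{s\ell/n},\qquad\max_{j,i,l}|(\hat\Gamma_j-\Gamma)_{il}|\lesssim\sqrt{\ell/n}.$$

The eigenvalues of $\Gamma$ lie in $[2/\kappa,\kappa/2]$, so the first bound implies C2 when $n\ge K_0s^2\ell$.

For $B$ as in C6, $(\sum_i\|B_i\|)^2\le32s\|B\|_F^2$. The second bound therefore gives $|\operatorname{tr}\{B^\top(\hat\Gamma_j-\Gamma)B\}|\lesssim s\sqrt{\ell/n}\,\|B\|_F^2$, which implies C6. Finally, $\eta\sqrt s\lesssim s\sqrt{\ell/n}$, and Gaussian tails give $\max_t|x_t^\top a_n|=O_p(\sqrt{\log n})$. ∎

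## References

- Anderson TW. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Annals of Mathematical Statistics*. 1951; 22:327–51.
- Basu S, Michailidis G. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*. 2015; 43:1535–67.
- Bhatia R, Davis C, McIntosh A. Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra and Its Applications*. 1983; 52/53:45–67.
- Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of lasso and Dantzig selector. *Annals of Statistics*. 2009; 37:1705–32.
- Bunea F, She Y, Wegkamp M. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Annals of Statistics*. 2012; 40:2359–88.
- Cai TT, Liang T, Rakhlin A. Computational and statistical boundaries for submatrix localization in a large noisy matrix. *Annals of Statistics*. 2017; 45:1403–30.
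- Candès E, Tao T. The Dantzig selector: Statistical estimation when p is much larger than n. *Annals of Statistics*. 2007; 35:2313–51.
- Catoni O, Giulini I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. 2017. arXiv:1712.02747.
- Chen K, Chan KS. A note on rank reduction in sparse multivariate regression. *Journal of Statistical Theory and Practice*. 2016; 10:100–20.
- Chen K, Chan KS, Stenseth NC. Reduced rank stochastic regression with a sparse singular value decomposition. *Journal of the Royal Statistical Society: Series B*. 2012; 74:203–21.
- Chen K, Dong R, Xu W, Zheng Z. Fast stagewise sparse factor regression. *Journal of Machine Learning Research*. 2022; 23.
- Chen L, Huang JZ. Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. *Journal of the American Statistical Association*. 2012; 107:1533–45.
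- Chen Y, Cheng C, Fan J. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics*. 2021; 49:435–58.
- Cheng C, Wei Y, Chen Y. Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise. *IEEE Transactions on Information Theory*. 2021; 67:7380–419.
- Koltchinskii V, Xia D. Perturbation of linear forms of singular vectors under Gaussian noise. In: *High Dimensional Probability VII*. Birkhäuser; 2016. p. 397–423.
- Li G, Cai C, Poor HV, Chen Y. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. 2022. arXiv:2104.03298.
- Ma Z, Ma Z, Sun T. Adaptive estimation in two-way sparse reduced-rank regression. *Statistica Sinica*. 2020; 30:2179–201.
- Mishra A, Dey DK, Chen K. Sequential co-sparse factor regression. *Journal of Computational and Graphical Statistics*. 2017; 26:814–25.
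- Nakatsukasa Y. Fast and stable randomized low-rank matrix approximation. 2020. arXiv:2009.11392.
- Pollard D. *Convergence of stochastic processes*. New York, NY: Springer; 1984.
- She Y. Selective factor extraction in high dimensions. *Biometrika*. 2017; 104:97–110.
- Uematsu Y, Fan Y, Chen K, Lv J, Lin W. SOFAR: Large-scale association network learning. *IEEE Transactions on Information Theory*. 2019; 65:4924–39.
- Wainwright MJ. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*. 2009; 55:5728–41.
- Zhang T. Multi-stage convex relaxation for feature selection. *Bernoulli*. 2013; 19:2277–93.
- Zheng Z, Zhou X, Fan Y, Lv J. SOFARI: High-dimensional manifold-based inference. 2025a. arXiv:2309.15032.
- Zheng Z, Zhou X, Lv J. SOFARI-R: High-dimensional manifold-based inference for latent responses. 2025b. arXiv:2504.17874.
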